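# Lotteries Attain the Optimal Budget Exponent in Maximin Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In maximin inference-time alignment, $k$ groups with imperfect reward models share $B$ samples from one base model, and the aim is to raise the expected true reward of the worst-off group. The known regret bound is a reward-error floor plus a budget term. With coverage $C$ and small reward errors, that term has order $(kC/B)^{1/3}$. We give an algorithm that assigns sampling rights by lottery and reduces the term to $kC/B+\sqrt{C/B}$, up to logarithmic factors in both the term and the floor. It needs no knowledge of the coverage. For unequal coverages we identify the corresponding rate in closed form. We prove that its exponent is minimax optimal for every coverage profile whose largest entry grows polynomially in $B$. A second algorithm keeps the best possible constant in the floor and improves the earlier bound under every tuning for which that bound is nontrivial.

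## 1 Introduction

Inference-time alignment draws several responses from a fixed language model and uses a learned reward model to choose among them. More samples expose better responses. They also expose responses that the reward model overrates (Gao et al., 2023), so good selection rules are pessimistic (Huang et al., 2025).

Anonymous (2026) introduced a version in which several groups compete for one sampling budget and are evaluated by the maximin criterion. The main theorem of that paper bounds the regret of the Batched Greedy Pessimistic (BGP) algorithm. Part of the bound is an unavoidable floor of order $F=\max_i\sqrt{C_i}\,\bar\varepsilon_i$, where $C_i$ is the coverage of group $i$ and $\bar\varepsilon_i$ bounds its reward error. The rest decays with the budget. When the errors are small and all coverages equal $C$, bringing the rest below $x$ takes about $kC/x^3$ samples.

This leaves the following question: *How large must the shared budget be for the worst-off group to come within $x$ of the floor, when the designer does not know how hard each group is?*

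### 1.1 Our Contributions

Sort the coverages as $C_{(1)}\ge\dots\ge C_{(k)}$. The answer is governed by

$$
\rho(\mathbf C):=\underbrace{\sqrt{\frac{C_{(1)}}{B}}}_{\text{verification}}+\underbrace{\max_{j\in[k]}\min\left\{\sqrt{\frac{jC_{(j)}}{B}},\ \frac{j\sqrt{C_{(1)}C_{(j)}}}{B}\right\}}_{\text{allocation}}. \tag{1}
$$

For equal coverages, $\rho\le x$ takes about $kC/x+C/x^2$ samples. The quadratic cost is paid once, however many groups there are.

1. **The sharp floor without tuning.** A change to the index of BGP removes its bias term, its regularization grid and its $\log B$ factor (Theorem 1). The floor is $2F$, and the constant 2 is optimal (Proposition 2).
2. **A faster rate through lotteries.** The Lottery Greedy Pessimistic (LGP) algorithm has regret $\widetilde O(F+\rho)$. It also has regret $O_\eta(F+B^\eta\rho)$ for every fixed $\eta>0$ (Theorem 2). It gives a useful guarantee for atomless rewards, where the bound for BGP is vacuous (Proposition 1).
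3. **Matching lower bounds.** Both terms of (1) are necessary (Theorems 3 and 4). This determines the minimax regret above the floor up to a factor $B^\eta$ (Corollary 1).

| Guarantee | Floor | Budget term | Tuned with |
|---|---|---|---|
| BGP, first tuning | $O(F)$ | $\widetilde O\big((kC_{(1)}/B)^{1/3}\big)$ | $C_{(1)}$ |
| BGP, second tuning | $O(F)$ | $\widetilde O\big((B^{-1}\sum_i\sqrt{C_i}/\bar\varepsilon_i)^{1/2}\big)$ | all $C_i$ |
| Theorem 1 | $2F$ | $30\big(B^{-1}\sum_iC_i\log(eC_i)\big)^{1/2}$ | no coverage |
| Theorem 2 | $\widetilde O(F)$ | $\widetilde O(\rho)\le\widetilde O\big(kC_{(1)}/B+(C_{(1)}/B)^{1/2}\big)$ | no coverage |

### 1.2 Related Work

**Pessimism at inference time.** The closest work is Anonymous (2026). We take from it the model, the rule of serving the group with the lowest index, and doubling batches. Section 3 uses the $\chi^2$-regularized weights of Huang et al. (2025). Section 4 mixes upper-quantile policies, which go back to Taylor (2016). Sriraman & Block (2026) analyze a related regularized selector for win rates.

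For one group, Theorem 4.1 of Huang et al. (2025) gives regret $O(\sqrt C\varepsilon+\beta C+\varepsilon^2/\beta)$ from $\widetilde O(1/\beta)$ samples. A designer told every $C_i$ could therefore split the budget proportionally and obtain $O(F)+\widetilde O(\sum_iC_i/B)$. However, $C_i$ depends on the unknown true rewards. LGP matches this oracle up to logarithms when the coverages are comparable and $k^2C\ge B$. Our lower bounds show that the oracle cannot be matched in general.

**Allocated and randomized computation.** Damani et al. (2025) and Zuo & Zhu (2026) divide test-time computation among prompts to improve aggregate performance. Khalaf et al. (2025) randomize the number of samples for one prompt. Our lottery borrows from randomized multilevel Monte Carlo the idea of buying an expensive level with small probability (Rhee & Glynn, 2015). Levy et al. (2020) use that idea in distributionally robust optimization. There a rare level is reweighted to remove bias. A delivered response cannot be reweighted, so our analysis uses stochastic domination.

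**Adaptation.** The penalty in Section 3 is modeled on parameter-free online learning (McMahan & Orabona, 2014). Lemma 3 is related to root-$n$ bounds for $\chi^2$-robust objectives (Duchi & Namkoong, 2021; Levy et al., 2020). Theorem 4 follows the two-instance method of Brown & Low (1996); see also Carmon & Hinder (2024).

## 2 Preliminaries

**Problem setup.** Group $i\in[k]$ has a base distribution $\mu_i$ over responses, a true reward $r_i^\star$ and a proxy reward $\hat r_i$. We scale both rewards to $[0,1]$. For the range $[0,R_{\max}]$, all budget terms are multiplied by $R_{\max}$.

An algorithm makes at most $B\ge k$ draws. For each draw it chooses a group $i$, receives $y\sim\mu_i$ and sees $\hat r_i(y)$. This is its only access to $\mu_i$ and $\hat r_i$. At the end it returns one sampled response $\hat y_i$ for each group.

**Reward model error and coverage.** Let $\varepsilon_i^2:=\mathbb E_{\mu_i}(\hat r_i-r_i^\star)^2$. For a policy $\pi\ll\mu_i$, let $J_i(\pi):=\mathbb E_\pi r_i^\star$ and $\mathcal C_i^\pi:=\mathbb E_{\mu_i}(d\pi/d\mu_i)^2\ge1$. Cauchy–Schwarz gives

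$$
|\mathbb E_\pi f|\le\sqrt{\mathcal C_i^\pi\,\mathbb E_{\mu_i}f^2}. \tag{2}
$$

We make the same assumption as the analysis of BGP throughout.

**Assumption 1.** *The algorithm is given numbers $\bar\varepsilon_i\ge\varepsilon_i$.*

**Regret notions.** Let $V_i(n)$ be the expected largest true reward among $n$ draws from $\mu_i$, with $V_i(0)=-\infty$. Define

$$
V^\star:=\max_{\sum_in_i=B}\ \min_iV_i(n_i),\qquad \mathcal R_B:=V^\star-\min_i\mathbb E\,r_i^\star(\hat y_i).
$$

Fix a maximizing allocation $\mathbf n^\star$. Let $\pi_i^\star$ be the law of the first best response among $n_i^\star$ draws, so that $V^\star=\min_iJ_i(\pi_i^\star)$. Put $C_i:=\mathcal C_i^{\pi_i^\star}$ and $F:=\max_i\sqrt{C_i}\,\bar\varepsilon_i$. A union bound gives $\pi_i^\star\le n_i^\star\mu_i$. Hence $C_i\le n_i^\star$ and $\sum_iC_i\le B$.

**The earlier guarantee.** Theorem 3 of Anonymous (2026) states that BGP, with tuning parameters $\beta_i^0>0$ and confidence $\delta$, satisfies

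$$
\mathcal R_B\le\max_i\Big(2\sqrt{C_i}\,\bar\varepsilon_i+\frac{\beta_iC_i}2+\frac{\bar\varepsilon_i^2}{2\beta_i}\Big)+96\sqrt{\frac{l\sum_i(1+1/\beta_i^0)}B}+\delta \tag{3}
$$

for all grid points $\beta_i\ge\beta_i^0$. Here $l\ge\log(16B^3)$ is a logarithmic factor.

## 3 The Sharp Floor Without Tuning

We begin with an algorithm close to BGP. For a probability vector $w$ on $n$ draws, let $c(w):=n\sum_jw_j^2\ge1$ be its empirical coverage. Given the first $n$ draws $y_{i,1},\dots,y_{i,n}$ of group $i$, define

$$
L_i(n):=\max_w\left\{\sum_jw_j\hat r_i(y_{i,j})-\bar\varepsilon_i\sqrt{c(w)}-\sqrt{\frac{c(w)\log c(w)}n}\right\}. \tag{4}
$$

**Algorithm 1: Self-tuned BGP**

1. If $B<2k$, return one draw per group. Otherwise draw $n_0:=\lfloor B/(2k)\rfloor$ responses per group.
2. Let $\bar L_i$ be the largest index (4) that group $i$ has had so far. Select a group with the smallest $\bar L_i$.
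3. If the remaining budget suffices to double that group's sample, do so and go to step 2.
4. Otherwise stop. For each $i$, sample $\hat y_i$ using the weights that attained $\bar L_i$.

**Theorem 1.** *Algorithm 1 satisfies*

$$
\mathcal R_B\le\max_i\sqrt{C_i}\,(\varepsilon_i+\bar\varepsilon_i)+30\sqrt{\frac{\sum_iC_i\log(eC_i)}B}.
$$

**Remark 1.** This is smaller than (3) whenever (3) is at most 1. In that case $\beta_i^0\le\beta_i\le2/C_i$. Since also $l\ge\log(eC_i)$, the middle term of (3) is at least $67\sqrt{\sum_iC_i\log(eC_i)/B}$.

## 4 Faster Rates Through Lotteries

Algorithm 1 spends about $C/x^2$ samples on every group. To see why this can be wasteful, consider an excellent response of probability $p=x^2/C$. Finding it often enough to trust its score takes about $C/x^2$ samples. By (2), however, a policy of coverage $C$ returns it with probability at most $x$.

It is therefore enough to carry out the long search with probability $x$, at expected cost $C/x$. With many groups, the total cost concentrates and fits within a hard budget. The difficulty is that $x$, $p$, the coverages and the target $V^\star$ are all unknown.

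### 4.1 Within-Group Certificates

Set $T:=\lceil\log_2B\rceil$, $\ell:=T+1$ and $m:=18\ell$. For each level $s\in\{0,\dots,T\}$, *batch* $(i,s)$ consists of $2m2^s$ fresh draws from $\mu_i$, split into two halves.

- The *threshold* $\tau_{i,s}$ is the $m$-th largest proxy score in the first half.
- The *candidate* $z_{i,s}$ is the first response in the second half whose score is at least $\tau_{i,s}$. If there is none, it is the first response in that half.

The *certificate* at level $t$ is

$$
\Lambda_i(t):=\max_{w\in\Delta(\{0,\dots,t\})}\left\{\sum_sw_s\tau_{i,s}-4\bar\varepsilon_i\Big(\sum_sw_s^22^s\Big)^{1/2}\right\}. \tag{5}
$$

It is nondecreasing in $t$ and at most 1. Lemma 5 shows that, with high probability, the corresponding mixture of candidates has true value at least $\Lambda_i(t)-1/B$.

### 4.2 Allocation Across Groups: The LGP Algorithm

Each group receives an independent ticket $\xi_i$, uniform on $[0,1]$. For $M\in\{1,2,4,\dots,2^T\}$, define

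$$
\sigma_M(s):=\min\{1,\sqrt{M2^{-s}}\},\qquad Z_i^M:=\max\{s\in\{0,\dots,T\}:\xi_i\le\sigma_M(s)\}.
$$

The ticket entitles group $i$ to levels up to $Z_i^M$, and $\mathbb P(Z_i^M\ge s)=\sigma_M(s)$. We rank groups by their certificates *averaged over the ticket*:

$$
A_i^M(t):=\mathbb E_{\xi_i}\Lambda_i(t\wedge Z_i^M)=\Lambda_i(0)+\sum_{s=1}^t\sigma_M(s)\big(\Lambda_i(s)-\Lambda_i(s-1)\big). \tag{6}
$$

This index is nondecreasing in $t$ and can be computed from batches $0,\dots,t$. A group with a winning ticket thus keeps its priority until it has gained enough to compensate for the outcomes in which it would have lost.

**Algorithm 2: Lottery Greedy Pessimistic (LGP)**

1. If $B<4mk$, return one draw per group. Otherwise draw all tickets and all batches $(i,0)$.
2. For each $M\in\{1,2,4,\dots,2^T\}$, run a *pass* with allowance $B/(2\ell)$. Set all $t_i\leftarrow0$ and repeat:
   - Among the groups with $t_i<Z_i^M$, select one with the smallest $A_i^M(t_i)$.
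   - End the pass if there is no such group, or if the size of batch $(i,t_i+1)$ exceeds the remaining allowance.
   - Otherwise charge that size to the allowance, draw the batch unless an earlier pass drew it, and increase $t_i$ by one.
3. Let $\hat t_i$ be the highest level drawn for group $i$. Sample $s$ from the weights attaining $\Lambda_i(\hat t_i)$, and return $\hat y_i:=z_{i,s}$.

There are $\ell$ passes, so at most $2mk+B/2\le B$ responses are drawn.

### 4.3 Theoretical Guarantees

**Theorem 2 (Regret upper bound).** *Simultaneously for all integers $d\ge1$, Algorithm 2 satisfies*

$$
\mathcal R_B\le9\sqrt d\,F+6000\,\ell^3B^{1/(2d)}\rho(\mathbf C).
$$

*In particular, $d=\ell$ gives $\mathcal R_B=O(\sqrt\ell\,F+\ell^3\rho(\mathbf C))$.*

The integer $d$ appears only in the analysis. The proofs of Theorems 1 and 2 use nothing about $\pi_i^\star$ beyond its value and coverage. Both results therefore hold against arbitrary comparator policies $\pi_i$, with $V^\star$ replaced by $\min_iJ_i(\pi_i)$ and $C_i$ by $\mathcal C_i^{\pi_i}$.

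If the true rewards are atomless, then $C_i=(n_i^\star)^2/(2n_i^\star-1)$ and $\sum_iC_i\ge B/2$. By Remark 1, the bound (3) then exceeds 1 at every budget. The next result covers this case.

**Proposition 1.** *Suppose that $\mu_i(r_i^\star\ge v)\ge p_i>0$ for all $i$, and that $B\ge1152\,\ell^2\sum_i1/p_i$. Then Algorithm 2 satisfies*

$$
\min_i\mathbb E\,r_i^\star(\hat y_i)\ge v-13\max_i\frac{\bar\varepsilon_i}{\sqrt{p_i}}-\frac2B.
$$

**Remark 2.** Suppose each true reward lies within $u$ of its essential supremum $\overline R_i$ with probability at least $cu^\alpha$, for all $u\in(0,u_0]$. Taking $v=\min_i\overline R_i-u\ge V^\star-u$ and $p_i=cu^\alpha$ gives

$$
\mathcal R_B\le14u+\frac2B\quad\text{for}\quad u=\max\left\{\Big(\frac{\max_i\bar\varepsilon_i^2}c\Big)^{1/(2+\alpha)},\Big(\frac{1152\,k\ell^2}{cB}\Big)^{1/\alpha}\right\},
$$

provided $u\le u_0$. Up to logarithms, this extends the exact-reward rate in Theorem 1 of Anonymous (2026) to proxy rewards.

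## 5 Lower Bounds

Let $k\ge2$. A *profile* is a vector $\Gamma_1\ge\dots\ge\Gamma_k\ge2$ with $\sum_j\Gamma_j\le B$. Let $\mathcal I(\Gamma)$ be the class of instances satisfying Assumption 1 with $C_{(j)}\le\Gamma_j$ for all $j$. Algorithms in this section may know $\Gamma$.

The allocation term comes from not knowing which group is the hard one. It is present even with exact rewards.

**Theorem 3 (Allocation).** *For every profile, every $j$ with $17\le j\le k$ and every algorithm, some instance in $\mathcal I(\Gamma)$ with all $\bar\varepsilon_i=0$ has*

$$
\mathcal R_B\ge\frac1{1200}\min\left\{\sqrt{\frac{j\Gamma_j}B},\ \frac{j\sqrt{\Gamma_1\Gamma_j}}B\right\}.
$$

The verification term comes from deciding whether a high score is too frequent to be a reward model error.

**Theorem 4 (Verification).** *Fix $a\in(0,1/3)$ and let $B$ be sufficiently large in terms of $a$. Let $2\le k\le B/2$, $1\le K\le\log B$ and $B^{2a}\le G\le B^{1-a}$. Put*

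$$
\theta:=(32K)^{-4/a}\sqrt{\frac{G\log B}{8B}}.
$$

*There are instances $I$ and $I'$ with the following properties. In $I$, we have $C_1\le G$ and $C_i\le2$ for $i>1$. In $I'$, all $C_i\le2$. Every algorithm has*

$$
\mathcal R_B-KF\ge\theta/8\ \text{ on }I,\qquad\text{or}\qquad\mathcal R_B-KF\ge B^{-a/2}\theta/16\ \text{ on }I'.
$$

For fixed $K$ and $k\le B^a$, an algorithm whose regret above $KF$ is $O(\sqrt{k/B})$ on $I'$ must pay $\Omega(\sqrt{G\log G/B})$ on $I$. The logarithm in Theorem 1 is therefore necessary.

**Corollary 1 (Minimax rate).** *Fix $\eta\in(0,1/2)$ and a constant $K\ge9\sqrt{\lceil1/\eta\rceil}$. For all sufficiently large $B$, all $k\ge2$ and every profile with $\Gamma_1\ge B^\eta$,*

$$
B^{-\eta}\rho(\Gamma)\ \le\ \inf_{\text{algorithms}}\ \sup_{\mathcal I(\Gamma)}\ (\mathcal R_B-KF)\ \le\ B^{\eta}\rho(\Gamma).
$$

*LGP attains the upper bound without knowing $\Gamma$ or $\eta$.*

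Finally, the floor of Theorem 1 cannot be lowered.

**Proposition 2.** *For fixed $k$ and $K<2$, no algorithm satisfies $\limsup_{B\to\infty}(\mathcal R_B-KF)\le0$ on every instance.*

## 6 Conclusion

Lotteries let groups share the cost of verifying rare responses. With equal coverages they reduce the budget requirement from $kC/x^3$ to $kC/x+C/x^2$, up to logarithms in the budget and the floor. The guarantee averages over the tickets, as the definition of $\mathcal R_B$ permits, and does not hold for each realized ticket. Our constants are large, and we make no empirical claim.

Two questions remain open. One is whether a single algorithm can have both a constant multiple of $F$ and a polylogarithmic multiple of $\rho$. The other is the exact verification rate when all coverages are subpolynomial in $B$.

# Appendix

We drop the group index when it is fixed. Samples are regarded as generated in advance and revealed on request.

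## A Omitted Analysis of Algorithm 1

### A.1 Some Technical Lemmas

**Lemma 1 (Chernoff bounds; see Boucheron et al., 2013).** *Let $X$ be a sum of independent $[0,1]$-valued variables with $\mathbb EX\le u$. For $z>0$ and $y>u$,*

$$
\mathbb P(\sqrt X\ge\sqrt u+z)\le e^{-2z^2},\qquad\mathbb P(X\ge y)\le(eu/y)^y.
$$

*If $\mathbb EX>0$, then also $\mathbb P(X\le\mathbb EX-z\sqrt{\mathbb EX})\le e^{-z^2/2}$.*

The first form follows from $\mathbb P(X\ge ut^2)\le\exp(-u(2t^2\log t-t^2+1))$ for $t\ge1$. Indeed, $2t^2\log t-t^2+1\ge2(t-1)^2$, because both sides vanish at 1 and $t\log t\ge t-1$.

The next lemma bounds the expected amount by which the index overstates the true value.

**Lemma 2.** *For each $n$ there is a random variable $D_n\ge0$ with $\mathbb ED_n\le n^{-1/2}$ such that the maximizer in (4) satisfies $\sum_jw_jr^\star(y_j)\ge L(n)-D_n$.*

*Proof.* Let

$$
\zeta:=\Big(\Big[\sum_{j\le n}(\hat r(y_j)-r^\star(y_j))^2\Big]^{1/2}-\sqrt n\,\bar\varepsilon\Big)_+.
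$$

Lemma 1 gives $\mathbb P(\zeta\ge z)\le e^{-2z^2}$. With $c=c(w)$, Cauchy–Schwarz yields

$$
\sum_jw_jr^\star(y_j)\ge\sum_jw_j\hat r(y_j)-\sqrt{c/n}\,(\sqrt n\,\bar\varepsilon+\zeta)=L(n)-\sqrt{c/n}\,\big(\zeta-\sqrt{\log c}\big).
$$

If the last bracket is positive, then $\sqrt c\le e^{\zeta^2/2}$. So we may take $D_n:=\zeta e^{\zeta^2/2}/\sqrt n$. Finally,

$$
\mathbb E\,\zeta e^{\zeta^2/2}\le\int_0^\infty(1+z^2)e^{-3z^2/2}\,dz=\tfrac23\sqrt{2\pi/3}<1.\qquad\square
$$

In the other direction, the index competes with every policy.

**Lemma 3.** *For each $n$ there is a random variable $W_n\ge0$ with $\mathbb EW_n^4\le128$ such that every policy $\pi$ of finite coverage $C$ satisfies*

$$
L(n)\ge J(\pi)-\sqrt C(\varepsilon+\bar\varepsilon)-\sqrt{C/n}\,\big(\sqrt{\log(eC)}+W_n\big).
$$

*Proof.* Let $\|\cdot\|$ and $\|\cdot\|_n$ be the $L^2$ norms under $\mu$ and under the empirical measure. Let $Q(x):=\mu(\hat r>x)$, with empirical version $Q_n$. With the convention $0/0=0$, define

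$$
W_n:=2\int_0^1\frac{\sqrt n\,(Q(x)-Q_n(x))_+}{\sqrt{Q(x)}}\,dx.
$$

By Lemma 1, the integrand has tail at most $e^{-z^2/2}$, so its fourth moment is at most 8. Jensen's inequality gives $\mathbb EW_n^4\le128$.

*A uniform comparison of norms.* For $\lambda\in\mathbb R$, put $f_\lambda:=(\hat r-\lambda)_+$. Markov's inequality gives $(x-\lambda)_+\sqrt{Q(x)}\le\|f_\lambda\|$. Since $Q=Q_n$ outside $[0,1]$,

$$
\|f_\lambda\|^2-\|f_\lambda\|_n^2=2\int_0^1(x-\lambda)_+(Q(x)-Q_n(x))\,dx\le\|f_\lambda\|W_n/\sqrt n.
$$

When $\|f_\lambda\|>\|f_\lambda\|_n$, the left side is at least $\|f_\lambda\|(\|f_\lambda\|-\|f_\lambda\|_n)$. Hence

$$
\|f_\lambda\|\le\|f_\lambda\|_n+W_n/\sqrt n\quad\text{for all }\lambda. \tag{7}
$$

*A linear bound on the penalty.* Let $c\ge1$, $y:=c/C$ and $g:=(1+y)^2/(4y)$. Then $g\ge1$ and $g\ge y/4+1/2\ge\log y$. Thus $\log c=\log C+\log y\le g\log(eC)$. Also $\sqrt{cg}=(c+C)/(2\sqrt C)$. With $\beta:=\big(\bar\varepsilon+\sqrt{\log(eC)/n}\big)/\sqrt C$, it follows that

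$$
\bar\varepsilon\sqrt c+\sqrt{(c\log c)/n}\le\beta(c+C)/2.
$$

*Choice of weights.* By continuity, there is a $\lambda$ for which the weights $w_j:=f_\lambda(y_j)/(n\beta)$ sum to one. They satisfy $c:=c(w)=\|f_\lambda\|_n^2/\beta^2$ and $\sum_jw_j\hat r(y_j)=\lambda+\beta c$. By AM–GM,

$$
L(n)\ge\lambda+\tfrac\beta2(c+C)-\beta C\ge\lambda+\sqrt C\|f_\lambda\|_n-\beta C.
$$

By (2), $\lambda+\sqrt C\|f_\lambda\|\ge\mathbb E_\pi\hat r\ge J(\pi)-\sqrt C\varepsilon$. Combining these bounds with (7) proves the lemma. $\square$

### A.2 Omitted Proof of Theorem 1

The bound exceeds 1 if $B<2k$, so assume $B\ge2k$. Write

$$
H:=\sum_iC_i\log(eC_i),\qquad v:=\min_i\big\{J_i(\pi_i^\star)-\sqrt{C_i}(\varepsilon_i+\bar\varepsilon_i)\big\},\qquad\mathcal N:=\{n_02^s:s\ge0\}.
$$

Let $\underline L$ be the final value of $\min_i\bar L_i$. This minimum never decreases. So whenever group $i$ is selected with $n$ samples, we have $L_i(n)\le\underline L$.

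Each pair $(i,n)$ is selected at most once. The selected counts, including the last unaffordable one, sum to more than $B-kn_0\ge B/2$. Markov's inequality therefore gives, for $u>0$,

$$
\mathbb P(\underline L\le v-u)\le\frac2B\sum_i\sum_{n\in\mathcal N}n\,\mathbb P(L_i(n)\le v-u).
$$

Let $W$ have tail $\min\{1,128/z^4\}$. It stochastically dominates every $W_n$, and $\mathbb EW^2=2\sqrt{128}<4.76^2$. By Lemma 3,

$$
\mathbb P(L_i(n)\le v-u)\le\mathbb P\Big(n\le C_i\big(\sqrt{\log(eC_i)}+W\big)^2/u^2\Big).
$$

The elements of $\mathcal N$ that are at most $y$ sum to at most $2y$. Also $\mathbb E(\sqrt{\log(eC_i)}+W)^2\le5.76^2\log(eC_i)$. Hence $\mathbb P(\underline L\le v-u)\le\min\{1,11.52^2H/(Bu^2)\}$. Integrating over $u$ gives $\mathbb E\underline L\ge v-23.04\sqrt{H/B}$.

Lemma 2 and $n_0\ge B/(4k)$ now show that, for every $i$,

$$
\mathbb E\,r_i^\star(\hat y_i)\ge\mathbb E\underline L-\sum_{n\in\mathcal N}n^{-1/2}\ge v-23.04\sqrt{H/B}-6.83\sqrt{k/B}.
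$$

The theorem follows because $k\le H$. $\square$

## B Omitted Analysis of Algorithm 2

### B.1 Some Technical Lemmas

Let $\mathcal E$ be the event that, for all $i\in[k]$ and $0\le s\le T$,

$$
\mu_i(\hat r_i\ge\tau_{i,s})\ge2^{-s-1}\qquad\text{and}\qquad\mu_i(\hat r_i>\tau_{i,s})\le2^{1-s}. \tag{8}
$$

This event depends only on the first halves of the batches.

**Lemma 4.** $\mathbb P(\mathcal E)\ge1-1/B$.

*Proof.* Represent the $m2^s$ scores as $\phi(U_j)$, where $\phi$ is nonincreasing and the $U_j$ are independent uniform variables. Let $U_{(m)}$ be the $m$-th smallest. Then $\tau_s=\phi(U_{(m)})$ and

$$
\mu(\hat r>\tau_s)\le U_{(m)}\le\mu(\hat r\ge\tau_s).
$$

If $U_{(m)}<2^{-s-1}$, a binomial variable of mean $m/2$ is at least $m$. If $U_{(m)}>2^{1-s}$, a binomial variable of mean $2m$ is less than $m$. By Lemma 1, each event has probability at most $e^{-m/6}=e^{-3\ell}$. Since $\ell\le e^\ell$ and $e^\ell\ge eB$, the union has probability at most $2k\ell e^{-3\ell}\le1/B$. $\square$

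The certificates remain valid after adaptive selection, because the selection ignores the second halves.

**Lemma 5.** *Condition on the tickets and on first halves for which $\mathcal E$ holds. The expected true reward of $\hat y_i$ is at least $\Lambda_i(\hat t_i)-1/B$.*

*Proof.* With a fixed tie-breaking rule, the conditioning determines $\hat t_i$ and the final weights $w$. Let $E_s:=\{\hat r\ge\tau_s\}$ and $g_s:=\mathbf 1_{E_s}/\mu(E_s)$.

By (8), the second half of batch $s$ misses $E_s$ with probability at most $e^{-m/2}\le1/B$. Given that it does not, the candidate has density $g_s$. The expected reward is thus at least $J(\pi)-1/B$, where $\pi$ has density $\sum_sw_sg_s$.

Again by (8),

$$
\mathbb E_\mu g_sg_{s'}\le\frac1{\max\{\mu(E_s),\mu(E_{s'})\}}\le2\cdot2^{s/2}2^{s'/2}2^{-|s-s'|/2}.
$$

Using $2xy\le x^2+y^2$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, we obtain $\mathcal C^\pi\le12\sum_sw_s^22^s$. Since $\mathbb E_\pi\hat r\ge\sum_sw_s\tau_s$, inequality (2) gives $J(\pi)\ge\Lambda(\hat t)$. $\square$

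The key step is that one lottery dominates all policies of a given coverage.

**Lemma 6.** *Assume $\mathcal E$. Let $\pi$ have coverage $C$, let $d\ge1$ be an integer, and let $t$ be a level with $2^t\le B$. If $M\ge\min\{4B^{1/d}C,\,2^T\}$, then*

$$
A^M(t)\ge J(\pi)-9\sqrt{dC}\,\bar\varepsilon-\sqrt{2C2^{-t}}.
$$

*Proof.* Let $S(y)$ be the least $s\le t$ with $\hat r(y)\le\tau_s$, and set $S(y):=t$ if there is none. Put $b_s:=\pi(S=s)$.

For $1\le s\le t$, the event $S\ge s$ implies $\hat r>\tau_{s-1}$. So (8) gives $\mu(S\ge s)\le2^{2-s}$. This bound is trivial for $s\le0$. With $q=d\pi/d\mu$, Cauchy–Schwarz gives

$$
\sum_sb_s^22^s\le\sum_s2^s\mu(S=s)\,\mathbb E_\mu[q^2\mathbf 1_{S=s}]\le4C. \tag{9}
$$

We have $\tau_{S(y)}\ge\hat r(y)$ unless $\hat r(y)>\tau_t$. By (2) and (8), this exception has $\pi$-probability at most $\sqrt{2C2^{-t}}$. Hence

$$
\sum_sb_s\tau_s\ge J(\pi)-\sqrt C\,\bar\varepsilon-\sqrt{2C2^{-t}}. \tag{10}
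$$

Partition $\{0,\dots,t\}$ into at most $d$ intervals, each with at most $D:=\lfloor t/d\rfloor+1$ elements. Let $S'$ be the right endpoint of the interval containing $S$. Then $S'\le S+D-1$ and $2^{D+1}\le4B^{1/d}$. For $1\le s\le t$, inequality (2) therefore gives

$$
\pi(S'\ge s)\le\min\big\{1,\sqrt{2^{D+1}C2^{-s}}\big\}\le\sigma_M(s).
$$

The last step also holds when $M=2^T$, since then $\sigma_M(s)=1$.

The increments of $\Lambda$ are nonnegative, so (6) implies $A^M(t)\ge\mathbb E_\pi\Lambda(S')$. For each interval $I$ of positive mass, bound $\Lambda(\max I)$ from below by using weights proportional to $(b_s)_{s\in I}$ in (5). This yields

$$
\mathbb E_\pi\Lambda(S')\ge\sum_sb_s\tau_s-4\bar\varepsilon\sum_I\Big(\sum_{s\in I}b_s^22^s\Big)^{1/2}\ge\sum_sb_s\tau_s-8\bar\varepsilon\sqrt{dC},
$$

by Cauchy–Schwarz and (9). Now apply (10). $\square$

The greedy rule reaches any affordable target without being told what it is.

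**Lemma 7.** *Fix all batches, all tickets, $M$ and a number $v$. Suppose that $u_i:=\min\{t:A_i^M(t)\ge v\}$ exists for every $i$, and that*

$$
\sum_i\sum_{s=1}^{u_i\wedge Z_i^M}2m2^s\le\frac B{2\ell}. \tag{11}
$$

*Then $\hat t_i\ge u_i\wedge Z_i^M$ for every $i$.*

*Proof.* Consider pass $M$ for as long as some group has $t_i<u_i\wedge Z_i^M$. That group is eligible and has index below $v$. The selected group $g$ therefore also has index below $v$, so $t_g<u_g\wedge Z_g^M$ by monotonicity. Every batch requested during this period is thus a distinct term of (11), and the pass cannot end during it. $\square$

### B.2 Omitted Proof of Theorem 2

Write $\rho=\rho(\mathbf C)$, $\kappa:=320m\ell^2=5760\ell^3$ and $x:=\kappa B^{1/(2d)}\rho$. We may assume $x\le1$, since $\mathcal R_B\le1$. The term $j=k$ of (1) shows that $k/B\le\rho\le1/\kappa$. Hence $B\ge4mk$, and the passes are executed.

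*The target.* Let $M$ be the least power of two that is at least $\min\{4B^{1/d}C_{(1)},2^T\}$. Then $M\le8B^{1/d}C_{(1)}$. Let $s_i$ be the least integer with $2^{s_i}\ge2C_i/x^2$. Since $x^2\ge\kappa^2C_{(1)}/B$,

$$
2^{s_i}\le4C_i/x^2\le4B/\kappa^2\le B.
$$

Condition on first halves for which $\mathcal E$ holds. Lemma 6 gives $A_i^M(s_i)\ge v:=V^\star-9\sqrt d\,F-x$. So the levels $u_i$ of Lemma 7 exist and satisfy $u_i\le s_i$. They do not depend on the tickets.

*The cost.* Put $X_i:=\sum_{s=1}^{s_i\wedge Z_i^M}2m2^s$ and $b:=40mB/\kappa=B/(8\ell^2)$. The $X_i$ are independent, and

$$
X_i\le\frac{16mC_i}{x^2}\le\frac{16mC_i}{\kappa^2\rho^2}\le b,\qquad\mathbb EX_i\le2m\sqrt M\sum_{s=1}^{s_i}2^{s/2}\le\frac{40m\sqrt{C_{(1)}C_i}}{\kappa\rho}. \tag{12}
$$

The last step uses $\sum_{s=1}^{s_i}2^{s/2}\le3.5\cdot2^{s_i/2}\le7\sqrt{C_i}/x$.

By (1), each rank $j$ satisfies $jC_{(j)}\le B\rho^2$ or $j\sqrt{C_{(1)}C_{(j)}}\le B\rho$. In either case, (12) shows that the group of rank $j$ has $\mathbb EX_i\le b/j$. Thus $\sum_i\mathbb EX_i\le b(1+\log k)\le b\ell$. Lemma 1, applied to $\sum_iX_i/b$ with $u=\ell$ and $z=\sqrt\ell$, gives

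$$
\mathbb P\Big(\sum_iX_i\ge4b\ell\Big)\le e^{-2\ell}\le1/B.
$$

Since $4b\ell=B/(2\ell)$, condition (11) fails with probability at most $1/B$.

*Conclusion.* Certificates are at most 1 and true rewards are nonnegative. By Lemmas 5 and 7, the expected reward of group $i$ given the tickets is therefore at least

$$
\Lambda_i(u_i\wedge Z_i^M)-1/B-\mathbf 1\{\text{(11) fails}\}.
$$

Averaging over the tickets gives at least $A_i^M(u_i)-2/B\ge v-2/B$. By Lemma 4, removing the conditioning costs at most a further $1/B$. Hence $\mathcal R_B\le9\sqrt d\,F+x+3/B$. The theorem follows because $1/B\le\rho$. $\square$

### B.3 Omitted Proof of Proposition 1

The hypothesis implies $B\ge4mk$. Choose $s_i$ with $4/p_i<2^{s_i}\le8/p_i$, and note that $s_i\le T$. By Markov's inequality,

$$
\mu_i\big(\hat r_i\ge v-\bar\varepsilon_i\sqrt{2/p_i}\big)\ge p_i/2>2^{1-s_i}.
$$

On $\mathcal E$, this forces $\tau_{i,s_i}\ge v-\bar\varepsilon_i\sqrt{2/p_i}$. Putting all the weight in (5) on level $s_i$ gives $\Lambda_i(s_i)\ge v-13\bar\varepsilon_i/\sqrt{p_i}$.

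In the pass $M=2^T$ we have $Z_i^M=T$ and $A_i^M=\Lambda_i$. Reaching all the levels $s_i$ costs at most $32m\sum_i1/p_i\le B/(2\ell)$. Apply Lemma 7 with target $v-13\max_i\bar\varepsilon_i/\sqrt{p_i}$, and then Lemmas 5 and 4. $\square$

## C Omitted Proofs of the Lower Bounds

### C.1 Two Building Blocks

The comparator is determined by the maximin allocation, so the constructions must control that allocation. An *anchor at level $v$* is a group with two equally likely responses, whose rewards are $v$ and $v-\nu$. A *filler* is a group with constant reward 1. Both have exact proxies and $\bar\varepsilon_i=0$. Every policy for either has coverage at most 2.

**Lemma 8.** *Let $v\in(0,1]$. For $i<k$, let $t_i$ be the least $n$ with $V_i(n)\ge v$, and suppose $\sum_{i<k}t_i\le B-1$. Let group $k$ be an anchor at level $v$. For all sufficiently small $\nu>0$, the maximin allocation is unique and has $n_i^\star=t_i$ for $i<k$. Moreover, $V^\star\ge v-\nu$.*

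*Proof.* Take $\nu<v$ so small that $V_i(t_i-1)<v-\nu$ for all $i<k$. An allocation with some $n_i<t_i$, or with $n_k=0$, has value below $v-\nu$. Every other allocation has value $v-\nu2^{-n_k}$, which is strictly increasing in $n_k$. $\square$

**Lemma 9.** *Suppose a group has two responses and the better one has probability $p$. For $\theta\in(0,1/2]$, let $t$ be the least integer with $\theta_t:=1-(1-p)^t\ge\theta$. Then $t\le1+2\theta/p$, and the best-of-$t$ policy has coverage at most $1+4\theta^2/p$.*

*Proof.* The first claim follows from $1-e^{-2\theta}\ge\theta$. If $t=1$, the coverage is 1. Otherwise $p<\theta$, so $p\le\theta_t<\theta+p<2\theta$. The coverage is then $\theta_t^2/p+(1-\theta_t)^2/(1-p)\le4\theta^2/p+1$. $\square$

### C.2 Omitted Proof of Theorem 3

Set

$$
N:=j-1,\qquad n:=\frac BN,\qquad p:=\frac1{32}\min\Big\{\frac1n,\frac{\Gamma_1}{n^2}\Big\},\qquad x:=\frac{\sqrt{\Gamma_jp}}{48},\qquad h:=\frac x{2pn}.
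$$

Since $\Gamma_j\le\min\{n,\Gamma_1\}=32pn^2$, we have $x\le pn/8$ and $h\le1/16$.

Each of the groups $1,\dots,N$ has a common response of reward 0 and a rare response of probability $p$. In instance $I_i$, for $i\in[N]$, the rare response has reward $h$ in group $i$ and reward 1 in the other $N-1$ groups. Group $k$ is an anchor at level $x$, with the same sufficiently small $\nu\le x/4$ in all instances. The remaining groups are fillers. All proxies are exact.

*Membership.* Apply Lemma 9 with $\theta=2pn$ to group $i$. It reaches value $x$ within $1+4n$ draws, with coverage at most $1+16pn^2\le\Gamma_1$. Apply it with $\theta=x$ to the other $N-1$ groups. Each needs at most $1+n/4$ draws, with coverage at most $1+4x^2/p\le\Gamma_j$.

Since $k\le B/2$ and $N\ge16$, the groups other than the anchor need at most $k-1+B/4+4B/N\le B-1$ draws in total. By Lemma 8, $I_i\in\mathcal I(\Gamma)$ and $V^\star\ge3x/4$.

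*Regret.* Let $I_0$ be the same instance with all rare rewards equal to 1. Let $D_i$ be the event that the algorithm draws the rare response of group $i$. Runs on $I_0$ and $I_i$ can be coupled to agree until that first happens, so $\mathbb P_{I_i}(D_i)=\mathbb P_{I_0}(D_i)$.

The expected number of rare draws is at most $pB$. Hence some $i\in[N]$ has $\mathbb P_{I_0}(D_i)\le pn$. On $I_i$, group $i$ then earns at most $hpn=x/2$ in expectation. Therefore

$$
\mathcal R_B\ge\frac x4=\frac1{192\sqrt{32}}\min\left\{\sqrt{\frac{N\Gamma_j}B},\frac{N\sqrt{\Gamma_1\Gamma_j}}B\right\}.
$$

The claim follows from $N\ge16j/17$. $\square$

### C.3 Omitted Proof of Theorem 4

Put

$$
\omega:=32K,\qquad\alpha:=\frac a{4\log\omega},\qquad p:=e^{-2/\alpha}\frac{\log B}B,\qquad p':=\frac p{\omega^2}.
$$

Then $\theta=\sqrt{Gp/8}$. The factor $e^{2/\alpha}=\omega^{8/a}$ is at most polylogarithmic in $B$. So, for large $B$,

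$$
p\le\tfrac12,\qquad\theta\le\tfrac12,\qquad2\theta/p\le B/2,\qquad\sqrt p\ge1/B,\qquad B^{a/2}\ge96.
$$

Group 1 has a common response whose true and proxy rewards are $1/2$, and a rare response whose proxy reward is 1.

- In $I$, the rare response has probability $p$ and true reward 1.
- In $I'$, it has probability $p'$ and true reward 0.

In both instances, $\bar\varepsilon_1=\sqrt{p'}$, and group $k$ is an anchor at level $(1+\theta)/2$ with a sufficiently small $\nu\le\theta/8$. The other groups are fillers. Let $D$ be the event that the algorithm returns the rare response to group 1.

*Instance $I$.* Lemmas 8 and 9 give $C_1\le1+G/2\le G$ and $V^\star\ge1/2+3\theta/8$. Also $KF\le\sqrt{Gp}/32\le\theta/8$. Suppose that $\mathcal R_B-KF<\theta/8$. Group 1 earns $(1+\mathbb P_I(D))/2$, so $\mathbb P_I(D)>\theta/4$.

*Change of measure.* Generate $B$ draws for group 1 in advance, and let $X$ count the rare ones. By Lemma 1 and $e/\alpha\le e^{1/\alpha}$,

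$$
\mathbb P_I(X\ge\alpha\log B)\le\big(e^{1-2/\alpha}/\alpha\big)^{\alpha\log B}\le1/B.
$$

The likelihood ratio of these draws under $I'$ relative to $I$ is at least $\omega^{-2X}$. When $X<\alpha\log B$, this is at least $B^{-a/2}$. All other inputs to the algorithm have the same law in both instances. Hence

$$
\mathbb P_{I'}(D)\ge B^{-a/2}(\theta/4-1/B).
$$

*Instance $I'$.* Here $V^\star\ge(1-p')/2$ and $C_1\le1/(1-p')\le2$. Group 1 earns $(1-\mathbb P_{I'}(D))/2$. Thus

$$
\mathcal R_B-KF\ge\frac{B^{-a/2}\theta}8-\frac1{2B}-\frac{p'}2-\frac{\sqrt{2p}}{32}\ge\frac{B^{-a/2}\theta}8-2\sqrt p.
$$

Finally, $2\sqrt p=2\theta\sqrt{8/G}\le6B^{-a}\theta\le B^{-a/2}\theta/16$. $\square$

### C.4 Omitted Proof of Corollary 1

The function $\rho$ is nondecreasing in each sorted coordinate. Theorem 2 with $d=\lceil1/\eta\rceil$ therefore gives the upper bound once $6000\ell^3\le B^{\eta/2}$.

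For the lower bound, apply Theorem 4 with $a=\eta/2$ and $G=\min\{\Gamma_1,B^{1-a}\}$. Then $G\ge B^{2a}$ and $G\ge B^{-a}\Gamma_1$. Both instances lie in $\mathcal I(\Gamma)$. So the minimax value is at least $c\,B^{-\eta/2}\sqrt{\Gamma_1/B}$, where $c>0$ depends only on $K$ and $\eta$.

The allocation terms in (1) with $j\le16$ are at most $4\sqrt{\Gamma_1/B}$. Theorem 3 covers those with $j\ge17$. The minimax value is thus at least $c'B^{-\eta/2}\rho(\Gamma)$ for some $c'>0$ depending only on $K$ and $\eta$. This exceeds $B^{-\eta}\rho(\Gamma)$ for large $B$. $\square$

### C.5 Omitted Proof of Proposition 2

Fix $\gamma\in(0,1)$ and $p\in(0,1/2)$. All groups except the first are fillers. Group 1 has a common response with true and proxy rewards $1/2$. It also has a rare response of probability $p$ and proxy reward $1/2+(1-\gamma)/4$.

Consider two instances, in which the true reward of the rare response is its proxy reward minus or plus $1/4$. Both have $\bar\varepsilon_1=\sqrt p/4$, and they produce identically distributed observations. The algorithm thus returns the rare response with the same probability $q_B$ in both.

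In the minus instance, $C_1\le2$ and $\mathcal R_B=\gamma q_B/4-o(1)$. The assumed guarantee forces $\limsup_Bq_B\le2\sqrt{2p}/\gamma$.

In the plus instance, $C_1\to1/p$, so $F\to1/4$, while $\mathcal R_B=(1-q_B)(2-\gamma)/4-o(1)$. The guarantee therefore requires

$$
K\ge(2-\gamma)\big(1-2\sqrt{2p}/\gamma\big).
$$

Letting $p\to0$ and then $\gamma\to0$ gives $K\ge2$, a contradiction. $\square$
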